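# WORST-CASE RESIDUALS OF NEWTON'S METHOD FOR ALGEBRAIC RICCATI EQUATIONS WITH AN IRREDUCIBLE M-MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method, started at zero, for the equation $XCX-XD-AX+B=0$ whose coefficients form an irreducible $M$-matrix. Let $r_k$ be the $k$th residual, weighted by the Perron vectors of that matrix. We prove that $r_k\le\min\{2^{-k},\,4^{7(d-1)-k}\}\,r_0$, where $d$ is the rank of $C$. No other property of the coefficients enters, and the critical case is included. When the $M$-matrix is singular, the amounts by which the ratios $r_{k+1}/r_k$ exceed $1/4$ add up to at most $13(d-1)/4$. The bound $2^{-k}$ is the best one that ignores the dimension, and a factor exponential in $d$ is unavoidable in the second bound. The proof rests on a factorization of Wiener-Hopf type that links each Newton iterate to the initial one.

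**Key words.** nonsymmetric algebraic Riccati equations, $M$-matrices, Newton's method, Wiener-Hopf factorization, worst-case convergence, Horton's law

**AMS subject classifications.** 15A24, 65F45, 65H10, 60J22

## 1. Introduction

The nonsymmetric algebraic Riccati equation

$$\mathcal R(X)=XCX-XD-AX+B=0,\qquad X\in\mathbb R^{m\times n},\tag{1.1}$$

arises in transport theory and in the Wiener-Hopf factorization of Markov chains. In these applications

$$K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix}$$

is an $M$-matrix, and the minimal nonnegative solution $S$ is required. Guo [6] proved that $S$ exists when $K$ is a nonsingular or an irreducible singular $M$-matrix. Throughout this paper, $K$ is an irreducible $M$-matrix, singular or not. Newton's method is the iteration

$$(A-X_kC)X_{k+1}+X_{k+1}(D-CX_k)=B-X_kCX_k,\qquad X_0=0,\tag{1.2}$$

carried out in exact arithmetic. The rates given for it in [6, 7, 8] are asymptotic: quadratic, or linear with rate $1/2$ in the critical case, where the derivative of $\mathcal R$ at $S$ is singular.

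Our starting point is a number reported in [6, Example 6.2]. There $B=C=I$, and $A=D$ is a circulant matrix of order 100 with unit row sums. After 22 Newton steps the residual is $0.5683\times10^{-13}$. This is $4^{-22}=0.5684\times10^{-13}$ up to rounding. For that example the reason is simple: the iterates are circulant, and their row sums are the Newton iterates for $(x-1)^2=0$. We ask how much of this survives without the special structure. *Is the residual divided by four at each step, from the first step on, whatever the matrix $K$ is?*

Let $\tau\ge0$ be the smallest real eigenvalue of $K$, and let $u,v>0$ satisfy $u^TK=\tau u^T$ and $Kv=\tau v$. Split these vectors conformally with $K$, so that $u_1,v_1\in\mathbb R^n$ and $u_2,v_2\in\mathbb R^m$. We measure the residual by

$$r_k=u_2^T\mathcal R(X_k)v_1.\tag{1.3}$$

Since $\mathcal R(X_k)\ge0$, this is a weighted 1-norm. If $K$ has zero row and column sums, as in [6, Example 6.2], we can take it to be the sum of all entries of the residual.

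The answer to our question is yes, up to a total loss that is controlled by $d=\operatorname{rank}C$. We prove in section 3 that

$$r_k\le\min\{2^{-k},\ 4^{7(d-1)-k}\}\,r_0\qquad(k\ge0).\tag{1.4}$$

In section 4 we show that $2^{-k}$ is the exact supremum of $r_k/r_0$ over all dimensions. We also show that the worst case of $4^kr_k/r_0$ for matrices of order at most $N$ grows exponentially in $\min\{k,N\}$. Section 5 shows that the basic fixed-point iterations behave quite differently.

The closest global results that we know concern positive polynomial systems. Esparza, Kiefer, and Luttenberger [3] proved that, for strongly connected systems, Newton's method gains one bit per step after a threshold. Further bounds of this kind were obtained in [5, 10]. Those results bound the error rather than the residual, and their thresholds grow with the bit length of the coefficients. Thus they are not uniform even when $m$ and $n$ are fixed. The bound (1.4) is uniform, and it gives the rate of the scalar critical equation from the start.

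A probabilistic picture guided our proofs, although they do not depend on it. Newton iterates have a description by sample paths [1], and they collect derivation trees according to their Strahler number [4]. In this picture $r_k$ is the frequency of the points of a fluid path that remain after passing $k+1$ times to local minima. The inequality $r_{k+1}\le r_k/2$ then reflects the familiar fact that Horton ratios are at least 2. Zaliapin and Kovchegov [11] proved that the ratio is 4 for symmetric random walks. For white noise, they obtained ratios between 2 and 4 from the Newton iteration for $h'=h^2$ [9, Proposition 1]. Our Lemma 2.2 extends identities used there, and the example in Theorem 4.2 is a finite relative of their model. The main new step is the rank argument in Theorem 3.2.

Inequalities between matrices are entrywise, and $e$ is a vector of ones. A $Z$-matrix is a square matrix with nonpositive off-diagonal entries. We will use the following standard facts [2].

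**THEOREM 1.1.**

1. *Every proper principal submatrix of an irreducible singular $M$-matrix is a nonsingular $M$-matrix.*
2. *An irreducible $Z$-matrix with a nonzero nonnegative null vector is a singular $M$-matrix. Its left and right null spaces are spanned by positive vectors.*
3. *If $M$ is a nonsingular $M$-matrix and $M'\ge M$ is a $Z$-matrix, then $M'$ is a nonsingular $M$-matrix and $0\le (M')^{-1}\le M^{-1}$.*

We also record that

$$Sv_1\le v_2,\qquad u_2^TS\le u_1^T.\tag{1.5}$$

This follows from the proof of [6, Theorem 3.1], applied to (1.1) and to its transpose.

## 2. Newton's method and a factorization of Wiener-Hopf type

In this section $K$ is singular. For any $X$,

$$\begin{pmatrix}I&0\\X&I\end{pmatrix}K\begin{pmatrix}I&0\\X&I\end{pmatrix}=\begin{pmatrix}D-CX&-C\\-\mathcal R(X)&A-XC\end{pmatrix}.\tag{2.1}$$

This matrix has the right null vector $(v_1,\ v_2-Xv_1)$ and the left null vector $(u_1-X^Tu_2,\ u_2)$. It follows that

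$$u_2^T\mathcal R(X)v_1=(u_1-X^Tu_2)^TC(v_2-Xv_1).\tag{2.2}$$

Let $K_k$ be the matrix (2.1) for $X=X_k$, and put

$$F_k=A-X_kC,\quad G_k=D-CX_k,\quad R_k=\mathcal R(X_k),\quad\Delta_k=X_{k+1}-X_k,$$

$$a_k=u_1-X_k^Tu_2,\quad b_k=v_2-X_kv_1,\quad y_k=Cb_k.$$

The null vector relations give

$$G_kv_1=y_k,\quad F_kb_k=R_kv_1,\quad a_k^TG_k=u_2^TR_k,\quad u_2^TF_k=a_k^TC,\quad r_k=a_k^Ty_k.\tag{2.3}$$

The iteration (1.2) gives

$$F_k\Delta_k+\Delta_kG_k=R_k,\qquad R_{k+1}=\Delta_kC\Delta_k.\tag{2.4}$$

**LEMMA 2.1.** *For each $k$, the iterate $X_k$ is defined, $K_k$ is an irreducible singular $M$-matrix, and $a_k,b_k>0$. In particular, $F_k^{-1},G_k^{-1},\Delta_k\ge0$ and $r_k>0$.*

*Proof.* Suppose that the first assertion holds for $k$. Then $F_k$ and $G_k$ are nonsingular $M$-matrices, and

$$\Delta_k=\int_0^\infty\exp(-tF_k)R_k\exp(-tG_k)\,dt\ge0.$$

So $K_{k+1}$ is a $Z$-matrix.

Take a closed walk through all vertices of the graph of $K_k$. Cut it into maximal stretches $I_1,J_1,\dots,I_q,J_q$, indexed cyclically, that lie alternately in the graphs of $F_k$ and $G_k$. The walk passes from $I_l$ to $J_l$ by a positive entry of $R_k$, and from $J_l$ to $I_{l+1}$ by a positive entry of $C$. The integral shows that $(\Delta_k)_{ij}>0$ for $i\in I_l$ and $j\in J_l$. Hence a positive entry of $\Delta_kC$ leads from the last vertex of $I_l$ to the first vertex of $I_{l+1}$. Similarly, $C\Delta_k$ links $J_l$ to $J_{l+1}$. Therefore, $F_{k+1}$ and $G_{k+1}$ are irreducible. Since $C\ne0$ and $\Delta_kC\Delta_k\neq0$, so is $K_{k+1}$.

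By (2.3) and (2.4),

$$F_kb_{k+1}=R_kv_1-(R_k-\Delta_kG_k)v_1=\Delta_ky_k\ge0.$$

Thus $b_{k+1}\ge0$, and Theorem 1.1(2) completes the induction. □

We now introduce the nonnegative $n\times n$ matrices

$$U_k=CF_k^{-1}\Delta_k,\qquad V_k=C\Delta_kG_k^{-1},\qquad P_k=CF_k^{-1}R_kG_k^{-1}.$$

By (2.4), $P_k=U_k+V_k$.

**LEMMA 2.2.** *We have*

$$P_ky_k=y_k,\quad a_k^TP_k=a_k^T,\quad U_ky_k=y_{k+1},\quad a_k^TV_k=a_{k+1}^T,\tag{2.5}$$

$$a_k^TU_kV_ky_k=a_k^TV_kU_ky_k=r_{k+1}.\tag{2.6}$$

*Consequently, $r_{k+1}\le r_k/2$.*

*Proof.* The relations (2.3) give the first two identities in (2.5). They also give $V_ky_k=C\Delta_kv_1=y_k-y_{k+1}$ and $a_k^TU_k=u_2^T\Delta_k=(a_k-a_{k+1})^T$. The other two identities in (2.5) follow. The two products in (2.6) are $u_2^T\Delta_kC\Delta_kv_1$ and $a_{k+1}^Ty_{k+1}$, and both equal $r_{k+1}$. Finally, $r_k=a_k^T(U_k+V_k)^2y_k\ge2r_{k+1}$. □

By (2.5), there is a number $p_k\in(0,1)$ such that

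$$a_k^Ty_{k+1}=p_kr_k,\qquad a_{k+1}^Ty_k=(1-p_k)r_k.$$

The next result lets us compare different Newton steps through the single matrix $I-P_0$.

**THEOREM 2.3.** *Let $\Phi_k=I-CA^{-1}X_k$ and $\Psi_k=I-CX_kD^{-1}$. Then*

$$I-P_0=\Phi_k(I-P_k)\Psi_k.\tag{2.7}$$

*Moreover,*

$$\Phi_k^{-1}=I+CF_k^{-1}X_k\ge0,\qquad\Psi_k^{-1}=I+CX_kG_k^{-1}\ge0,$$

*and we have $a_0^T\Phi_k=a_k^T$ and $\Psi_ky_0=y_k$. The matrices $\Phi_kP_k$, $\Phi_kU_k$, $P_k\Psi_k$, $V_k\Psi_k$ are nonnegative.*

*Proof.* The definitions give $\Phi_kCF_k^{-1}=CA^{-1}$ and $G_k^{-1}\Psi_k=D^{-1}$. These imply the formulas for the inverses and the last assertion. Also,

$$\Phi_k\Psi_k-\Phi_kP_k\Psi_k=I-CA^{-1}(X_kD+AX_k-X_kCX_k+R_k)D^{-1}=I-P_0.$$

The two vector identities follow from $a_0^TCA^{-1}=u_2^T$ and $D^{-1}y_0=v_1$. □

For $k\ge0$ and $s\ge1$, define

$$f_{k,s}=\Psi_k^{-1}P_k^{s-1}y_{k+1},\qquad g_k^T=a_{k+1}^T\Phi_k^{-1}.$$

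Since $0\le y_{k+1}\le y_k$ and $0\le a_{k+1}\le a_k$, we have $0\le f_{k,s}\le y_0$ and $0\le g_k\le a_0$.

**LEMMA 2.4.** *If $0\le f\le y_0$ and $0\le g\le a_0$, then*

$$|g^T(I-P_0)f_{k,s}|\le p_kr_k,\qquad|g_k^T(I-P_0)f|\le(1-p_k)r_k.$$

*Proof.* By (2.7),

$$(I-P_0)f_{k,s}=\Phi_kP_k^{s-1}y_{k+1}-\Phi_kP_k^sy_{k+1}.$$

Both terms are nonnegative by Theorem 2.3, since $y_{k+1}=U_ky_k$. The product of $a_0^T$ with either term is $a_k^Ty_{k+1}=p_kr_k$. So the product of $g^T$ with either term lies in $[0,p_kr_k]$, and the first bound follows.

Similarly, $g_k^T(I-P_0)=a_k^TV_k\Psi_k-a_{k+1}^TP_k\Psi_k$ is a difference of two nonnegative row vectors. The product of either one with $y_0$ is $a_{k+1}^Ty_k=(1-p_k)r_k$. □

## 3. Bounds for the residual

We keep $K$ singular until Theorem 3.4. The excess of step $k$ over the ratio $1/4$ is measured by

$$\gamma_k=4r_{k+1}/r_k-1.$$

By Lemma 2.2, $\gamma_k\le1$. We first show that a step with positive excess can be detected by $I-P_0$.

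**LEMMA 3.1.** *If $\gamma_k\ge\gamma>0$, then $g_k^T(I-P_0)f_{k,s}\ge\gamma^2r_k/8$ for some $s\ge1$.*

*Proof.* Put $W_{+1}=U_k$, $W_{-1}=V_k$, and $Z=U_k-V_k$. Assign to a word $(\epsilon_0,\dots,\epsilon_s)$ of signs the probability

$$a_k^TW_{\epsilon_0}\cdots W_{\epsilon_s}y_k/r_k.$$

By (2.5), these probabilities are consistent and shift invariant. They therefore define a stationary sequence $(\sigma_s)$ of random signs, with

$$c_s:=\mathbb E\,\sigma_0\sigma_s=a_k^TZP_k^{s-1}Zy_k/r_k\qquad(s\ge1).$$

For $0<z<1$,

$$1+2\sum_{s\ge1}z^sc_s=(1-z^2)\,\mathbb E\Big(\sum_{s\ge0}z^s\sigma_s\Big)^2\ge0.\tag{3.1}$$

Since $Z^2=P_k^2-2U_kV_k-2V_kU_k$, we get $c_1=-\gamma_k$ from (2.6). Also, $a_k^TZ=(a_k-2a_{k+1})^T$ and $Zy_k=2y_{k+1}-y_k$. Thus, by (2.5) and (2.7),

$$r_k(c_{s+1}-c_s)=4a_{k+1}^T(I-P_k)P_k^{s-1}y_{k+1}=4g_k^T(I-P_0)f_{k,s}.$$

If the lemma were false, we would have $c_s\le-\gamma+(s-1)\gamma^2/2$ for all $s\geq1$, with strict inequality for $s\ge2$. Take $z=1/(1+\gamma)$, so that $\sum_{s\ge1}z^s=1/\gamma$ and $\sum_{s\ge1}(s-1)z^s=1/\gamma^2$. The left side of (3.1) is then less than $1-2+1=0$, a contradiction. □

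The main theorem says that slow steps are few, wherever in the iteration they occur.

**THEOREM 3.2.** *Let $K$ be an irreducible singular $M$-matrix and let $d=\operatorname{rank}C$. For $0<\gamma\le1$, the number of indices $k$ with $\gamma_k\ge\gamma$ is at most $(d-1)L(\gamma)$, where*

$$L(\gamma)=\lceil2\log_2(1+8/\gamma^2)\rceil.$$

*Consequently, with $\gamma_k^+=\max\{\gamma_k,0\}$,*

$$\sum_{k\ge0}\gamma_k^+\le13(d-1),\qquad\prod_{k\ge0}(1+\gamma_k^+)\le4^{7(d-1)}.\tag{3.2}$$

*Proof.* Write $L=L(\gamma)$ and suppose that there are more than $(d-1)L$ such indices. Taking every $L$th one, we obtain $k_1<\dots<k_d$ with $k_{i+1}-k_i\ge L$. For each $k_i$ choose $s_i$ as in Lemma 3.1. Define the $d\times d$ matrix $M$ by

$$M_{ij}=\frac{g_{k_i}^T(I-P_0)f_{k_j,s_j}}{\sqrt{r_{k_i}r_{k_j}}}.$$

Then $M_{ii}\ge\gamma^2/8$. For $i<j$, apply both bounds of Lemma 2.4 with $k=k_j$. Together with Lemma 2.2, they give

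$$|M_{ij}+M_{ji}|\le\frac{p_{k_j}r_{k_j}+(1-p_{k_j})r_{k_j}}{\sqrt{r_{k_i}r_{k_j}}}=\sqrt{\frac{r_{k_j}}{r_{k_i}}}\le2^{-(j-i)L/2}.$$

In each row of $M+M^T$, the moduli of the off-diagonal entries thus add up to less than $2/(2^{L/2}-1)\le\gamma^2/4$. So $M+M^T$ is positive definite, and $M$ is nonsingular. The $d$ vectors $(I-P_0)f_{k_j,s_j}$ are therefore linearly independent.

On the other hand, $y_{k+1}$ lies in the range of $C$, and this range is invariant under $P_k$ and $\Psi_k^{-1}$. So it contains every $f_{k,s}$. It also contains the nonzero vector $y_0$, which is annihilated by $I-P_0$. Its image under $I-P_0$ has dimension at most $d-1$. This contradiction proves the first assertion.

Let $\nu(\gamma)$ be the number of indices in question. Then

$$\sum_k\gamma_k^+=\int_0^1\nu(\gamma)\,d\gamma,\qquad\sum_k\ln(1+\gamma_k^+)=\int_0^1\frac{\nu(\gamma)}{1+\gamma}\,d\gamma.$$

We have $L(\gamma)\le7+\gamma^2/(4\ln2)+4\log_2(1/\gamma)$. Hence the two integrals are at most $d-1$ times

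$$7+\frac1{12\ln2}+\frac4{\ln2}<13\qquad\text{and}\qquad7\ln2+\frac{\ln2-1/2}{4\ln2}+\frac{\pi^2}{3\ln2}<9.67<7\ln4,$$

respectively. □

The exponential factor in (3.2) can be replaced by a quantity that does depend on the data. Let $\mathcal J=\{j:(y_0)_j>0\}$, which is the set of indices of the nonzero rows of $C$. The matrix $\hat P$ with entries $(P_0)_{ij}(y_0)_j/(y_0)_i$, $i,j\in\mathcal J$, is stochastic. It is irreducible because $K$ is, and its stationary distribution is $\hat\pi_j=(a_0)_j(y_0)_j/r_0$. Let $t_{ij}$ be its mean first passage times, with $t_{jj}=0$, and put

$$T=\max\Big\{1,\ \max_{i,j}(t_{ij}+t_{ji})\Big\}.$$

**THEOREM 3.3.** *If $K$ is an irreducible singular $M$-matrix, then*

$$r_{k+1}\le\frac{r_k}4\Big(1+T\frac{r_k}{r_0}\Big),\qquad r_k\le8T\,4^{-k}r_0.$$

*Proof.* For $i,j\in\mathcal J$, let $\phi_l=t_{lj}-t_{li}$. Then

$$(I-\hat P)\phi=e_i/\hat\pi_i-e_j/\hat\pi_j,$$

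where $e_i,e_j$ are unit vectors. By the triangle inequality for passage times, $-t_{ji}\le\phi_l\le t_{ij}$. So the entries of $\phi$ lie in an interval of length $T$.

Now let $w=\Phi_ky_{k+1}-p_k\Phi_ky_k$. Both terms are nonnegative and supported on $\mathcal J$, and the product of $a_0^T$ with either one is $p_kr_k$. Thus the vector $(w_l/(y_0)_l)_{l\in\mathcal J}$ is $p_kr_k/r_0$ times a convex combination of the vectors $e_i/\hat\pi_i-e_j/\hat\pi_j$. Combine the corresponding vectors $\phi$, add a suitable constant, and multiply entrywise by $y_0$. We obtain a vector $h$ with

$$(I-P_0)h=w,\qquad0\le h\le(Tp_kr_k/r_0)\,y_0.$$

By Lemma 2.4,

$$r_{k+1}-p_k(1-p_k)r_k=g_k^Tw=g_k^T(I-P_0)h\le p_k(1-p_k)Tr_k^2/r_0.$$

This proves the first inequality. Choose $l\ge0$ such that $x=2^{-l}T\in(1/2,1]$. Using Lemma 2.2 as well, we find that

$$4^kr_k/r_0\le\prod_{j\ge0}\min\{2,1+2^{-j}T\}\le2^l\exp(2x)=T\exp(2x)/x<8T.\qquad□$$

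We can now drop the assumption that $K$ is singular.

**THEOREM 3.4.** *Let $K$ be an irreducible $M$-matrix. Then (1.2) is well defined, $\mathcal R(X_k)\ge0$, and*

$$r_k\le\min\{2^{-k},\ 4^{7(d-1)-k},\ 8T\,4^{-k}\}\,r_0,$$

*where $d=\operatorname{rank}C$ and $T$ is computed from $K-\tau I$.*

*Proof.* For singular $K$ this follows from Lemmas 2.1 and 2.2 and Theorems 3.2 and 3.3. In general, $K-\tau I$ is an irreducible singular $M$-matrix with the same $B,C,u,v$. Mark its Newton quantities with a tilde.

Suppose that $0\le X_k\le\tilde X_k$ and $0\le R_k\le\tilde R_k$. Then $I\otimes F_k+G_k^T\otimes I$ is a $Z$-matrix that is at least $I\otimes\tilde F_k+\tilde G_k^T\otimes I$. By Theorem 1.1(3) and (2.4), we get $0\le\Delta_k\le\tilde\Delta_k$ and $0\le R_{k+1}\le\tilde R_{k+1}$. By induction, $r_k\le\tilde r_k$ for all $k$. Since $r_0=\tilde r_0$, the proof is complete. □

**COROLLARY 3.5.** *The error $E_k=S-X_k$ satisfies $u_2^TE_kCE_kv_1\le r_k$. In particular, if $C\ge c\,v_1u_2^T$ with $c>0$, then*

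$$u_2^TE_kv_1\le2^{7(d-1)-k}\sqrt{r_0/c}.$$

*Proof.* It is shown in [7] that the Newton iterates increase to $S$, so $E_k\ge0$. We have

$$\mathcal R(X_k)=E_kCE_k+E_k(D-CS)+(A-SC)E_k.$$

By (1.5), $(D-CS)v_1\ge0$ and $u_2^T(A-SC)\ge0$. This gives the first assertion, and the second follows from Theorem 3.4. □

*Example* 3.1. For the equation from transport theory in [6], $K$ is an irreducible $M$-matrix [6, Proposition 3.4] and $C=qq^T$. So $r_k\le4^{-k}r_0$ for all admissible parameters and every discretization. When $K$ is singular, Theorem 3.2 shows that every single step divides the residual by at least four.

## 4. Sharpness of the bounds

Both examples in this section have $A=C=D=\Lambda$, where $\Lambda$ is a diagonal matrix with widely separated positive entries $\lambda_i$.

**THEOREM 4.1.** *For each $k\ge1$, the supremum of $r_k/r_0$ over the irreducible singular $M$-matrices of order $2^{k+1}$ is $2^{-k}$.*

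*Proof.* Only the lower bound is needed. Use indices modulo $2^k$, and let $0<\epsilon<1$. Put $\lambda_0=\epsilon^k$, and put $\lambda_i=\epsilon^l$ when $i$ is an odd multiple of $2^l$, $l<k$. Let $B_{i,i+1}=\lambda_i$, and let the other entries of $B$ be zero. Then $K$ is an irreducible singular $M$-matrix with $v=e$ and $u_1=u_2=\Lambda^{-1}e$. Thus $r_0=2^k$.

Let $\kappa_0=1$ and $\kappa_{l+1}=\kappa_l^2/(1+\epsilon)^2$. We claim that, for $0\le l\le k$,

$$(R_l)_{i,i+2^l}\ge\kappa_l\lambda_i\qquad\text{whenever }2^l\text{ divides }i.$$

This is clear for $l=0$. Since $F_l,G_l\le\Lambda$, (2.4) gives $(\Delta_l)_{ij}\ge(R_l)_{ij}/(\lambda_i+\lambda_j)$. Suppose that $l<k$ and that $2^{l+1}$ divides $i$. Put $j=i+2^l$ and $i'=i+2^{l+1}$. Then $\lambda_i,\lambda_{i'}\le\epsilon\lambda_j$, so

$$(R_{l+1})_{ii'}\ge(\Delta_l)_{ij}\lambda_j(\Delta_l)_{ji'}\ge\kappa_{l+1}\lambda_i.$$

The claim follows by induction. Hence $r_k\ge(R_k)_{00}/\lambda_0\ge\kappa_k$, and $\kappa_k\to1$ as $\epsilon\to0$. □

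*Remark* 4.1. In this example $\hat P$ is a cyclic permutation and $T=2^k$. So the bound $8T\,4^{-k}$ is also sharp up to the factor 8.

The next result shows that a loss exponential in $k$ already occurs for matrices whose order is linear in $k$, and that this loss need never be recovered.

**THEOREM 4.2.** *For each $J\ge1$, there is an irreducible singular $M$-matrix $K$ with $m=n=J+1$ and $\operatorname{rank}B=1$ such that*

$$r_k\ge\tfrac16\,(9/8)^J\,4^{-k}r_0\qquad\text{for all }k\ge J.$$

*Proof.* Use the indices $0,\dots,J$. Let $\theta=9/32$ and $p=1-\theta$. Put $\pi_i=p\theta^i$ for $i<J$, and $\pi_J=\theta^J$. Take $\lambda_i=\epsilon^i$ and $B=\Lambda e\pi^T$. Then $K$ is an irreducible singular $M$-matrix with $v=e$, $u_1=u_2=\Lambda^{-1}\pi$, and $r_0=1$.

*Step 1: reduction to $k=J$.* Write $\lambda_{ij}=\max\{\lambda_i,\lambda_j\}$. The substitution $X_{ij}=\lambda_i\pi_jw_{ij}/\lambda_{ij}$ turns (1.1) into

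$$\frac{\lambda_i+\lambda_j}{\lambda_{ij}}\,w_{ij}=1+\sum_l\frac{\pi_l\lambda_l^2}{\lambda_{il}\lambda_{lj}}\,w_{il}w_{lj}.\tag{4.1}$$

Newton's method is unaffected by such scalings. The system (4.1) is invariant under transposition, so its iterates are symmetric. It follows that $(a_k)_j=\pi_j(b_k)_j/\lambda_j$. Therefore, $r_k=\sum_j\pi_j(b_k)_j^2$ and

$$4r_{k+1}-r_k=(2a_{k+1}-a_k)^TC(2b_{k+1}-b_k)=\sum_j\pi_j(2b_{k+1}-b_k)_j^2\ge0.$$

Thus $4^kr_k$ is nondecreasing. Since $4\theta=9/8$, it suffices to show that $(b_J)_J^2>1/6$ for small $\epsilon$.

*Step 2: the limiting iteration.* For sequences $f,g$, write

$$\langle f,g\rangle_k=f_{k-1}g_k+f_kg_{k-1}-f_{k-1}g_{k-1}\qquad(k\ge1).$$

This product is symmetric and bilinear, and it satisfies $\langle1,f\rangle_k=f_k$ and $\langle f,f\rangle_k\le f_k^2$. As $\epsilon\to0$, the Newton equations for (4.1) become

$$(1+\delta_{ij})w_{ij}=1+\sum_{l\le\min\{i,j\}}\pi_l\langle w_{il},w_{lj}\rangle.\tag{4.2}$$

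Here each $w_{ij}$ is a sequence starting at 0, and the equations hold for $k\ge1$. Put $\eta_i=1-\pi_iw_{ii}$.

Order the unknowns by $\min\{i,j\}$, with diagonal entries first. The linear system for step $k$ is then triangular, with diagonal entries $2\eta_{i,k-1}$ and $\eta_{i,k-1}$. As long as these are positive, the iterates of (4.2) exist and are the limits of those of (4.1). In particular, they are nondecreasing in $k$, and $(b_k)_J\to\eta_{J,k}$. Moreover, $w_{ij}=w_{ji}$ equals a sequence $z_i$ that is the same for all $j>i$.

With $h_i=1+\sum_{l<i}\pi_l\langle z_l,z_l\rangle$, the equations (4.2) read

$$2w_{ii}=h_i+\pi_i\langle w_{ii},w_{ii}\rangle,\qquad z_i=h_i+\pi_i\langle w_{ii},z_i\rangle.$$

Define $q_i=(1-p\theta^ih_i)/\theta$ and, for $i<J$, $\omega_i=\eta_i+\pi_iz_i$. Then $q_{0,k}=1$, and $\eta_{i,0}=\omega_{i,0}=1$. Expanding by bilinearity, we obtain

$$\langle\eta_i,\eta_i\rangle=\theta q_i,\quad\langle\eta_i,\omega_i\rangle=1,\quad\langle\omega_i,\omega_i\rangle=1+\theta^{-1}-q_{i+1}\qquad(i<J),\tag{4.3}$$

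$$\langle\eta_J,\eta_J\rangle=\theta(q_J-1)/p.\tag{4.4}$$

*Step 3: a recursive inequality.* Fix $i<J$ and put $H_{i,k}=\eta_{i,k}^2/\theta$. Suppose that $q_{i,k}\ge1$. The first identity in (4.3) gives $\eta_{i,k}>0$ and

$$H_{i,k}=\frac{(H_{i,k-1}+q_{i,k})^2}{4H_{i,k-1}}\ge q_{i,k}.\tag{4.5}$$

Since $\eta_{i,k}\le\eta_{i,k-1}$, it also gives $q_{i,k}\le H_{i,k-1}$. The second identity gives

$$\eta_{i,k-1}\omega_{i,k}=1+(\eta_{i,k-1}-\eta_{i,k})\omega_{i,k-1}.$$

If $\eta_{i,k-1}\omega_{i,k-1}\le1$, it follows that $\eta_{i,k}\omega_{i,k}\le x(2-x)\le1$, where $x=\eta_{i,k}/\eta_{i,k-1}$. So this bound holds at every step.

The same two identities show that

$$\langle\omega_i,\omega_i\rangle_k=2t-\theta q_{i,k}t^2,\qquad t=\frac{\omega_{i,k-1}}{\eta_{i,k-1}}\le\frac1{\theta H_{i,k-1}}\le\frac1{\theta q_{i,k}}.$$

The quadratic is increasing on this range. The third identity in (4.3) now yields

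$$q_{i+1,k}\ge1+\frac1\theta\Big(1-\frac2{H_{i,k-1}}+\frac{q_{i,k}}{H_{i,k-1}^2}\Big).\tag{4.6}$$

In particular, $q_{i+1,k}\ge1$. By induction on $k$ and then on $i$, all $q_{i,k}$ are at least 1 and all $\eta_{i,k}$ are positive; for $i=J$ we use (4.4). Thus (4.2), (4.5), and (4.6) are valid at every step.

*Step 4: induction along the diagonal.* We claim that $q_{i,i}\ge3/2$ for $1\le i\le J$, and that $H_{i,i-1}\ge5/2$ for $1\le i<J$. For $i=1$, this follows from $H_{l,0}=32/9$ $(l<J)$ and from (4.6), which gives $q_{1,1}\ge1+p^2/\theta$.

Assume the claim for some $i<J$. The right sides of (4.5) and (4.6) increase with $q$, and they increase with $H$ when $H\ge q$. Hence

$$q_{i+1,i}\ge1+\frac{32}9\cdot\frac{11}{25}>\frac52,\qquad H_{i,i}\ge\frac85,\qquad q_{i+1,i+1}\ge1+\frac{32}9\Big(1-\frac58\Big)^2=\frac32.$$

If $i+1<J$, then $H_{i+1,i}\ge q_{i+1,i}$ by (4.5). The claim is proved.

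By (4.4), $\eta_{J,J}^2\ge\theta/(2p)=9/46>1/6$, as required. □

**COROLLARY 4.3.** *Let $\Omega(k,N)$ be the supremum of $r_k/r_0$ over all irreducible $M$-matrices of order at most $N$. For $k\ge1$, $N\ge4$, and $J=\lfloor N/2\rfloor-1$,*

$$\tfrac16\,(9/8)^{\min\{k,J\}}\le4^k\,\Omega(k,N)\le2^{\min\{k,14J\}}.$$

*Proof.* Apply Theorem 3.4 with $d\le\lfloor N/2\rfloor$, and Theorem 4.2 with $\min\{k,J\}$ in place of $J$. □

*Remark* 4.2. Theorem 4.2 also shows that $\operatorname{rank}C$ cannot be replaced by $\operatorname{rank}B$ in (1.4). We do not know the best base of the factor exponential in $d$. Our results place it between $9/8$ and $4^7$.

## 5. Comparison with fixed-point iterations

Among the basic fixed-point iterations of [6], the one with the best asymptotic rate is FP3:

$$AX_{k+1}+X_{k+1}D=B+X_kCX_k,\qquad X_0=0.$$

For the scalar critical equation its residual is of order $k^{-2}$. In view of (1.4), one might expect this rate to hold uniformly for a fixed dimension. It does not. In the next result, $r_k$ is defined by (1.3) with the FP3 iterates.

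**PROPOSITION 5.1.** *If $K$ is an irreducible singular $M$-matrix, then FP3 satisfies $r_k\le r_0/k$ for $k\ge1$. For each $k\ge2$, there is such a matrix with $m=2$ and $n=1$ for which $r_k\ge r_0/(5k)$.*

*Proof.* The iterates increase to $S$ [6, Theorem 2.3]. By (2.2) and (1.5), $r_k$ is nonincreasing. Since $\mathcal R(X_l)=X_lCX_l-X_{l-1}CX_{l-1}$ for $l\ge1$,

$$kr_k\le\sum_{l=1}^kr_l=u_2^TX_kCX_kv_1\le u_1^TCv_2=r_0.$$

For the lower bound, let $\delta=1/k$ and take

$$D=1,\quad C=(1-\delta,\ \delta),\quad A=\operatorname{diag}(\lambda,\delta),\quad B=(\lambda,\ \delta)^T.$$

Then $v=e$, $u_1=1$, $u_2=((1-\delta)/\lambda,\ 1)^T$, and $r_0=1$. As $\lambda\to\infty$, $X_l$ tends to $(1,\ 1-t_l)^T$ for $l\ge1$, where

$$t_0=1,\qquad t_{l+1}=t_l-\frac{\delta t_l^2}{1+\delta}.$$

We have $1/t_{l+1}-1/t_l=\delta/(1+\delta-\delta t_l)\le\delta$, so $t_k\ge1/2$. By (2.2), $r_k\to\delta t_k^2\ge1/(4k)$. □

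In this example $A$ and $D$ are diagonal, so the iterations FP1, FP2, and FP3 of [6] coincide. Since $C$ has rank one, Newton's method gives $r_k\le4^{-k}r_0$ for the same equation.
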